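# Queue-Length based Random Access in Multi-hop Networks: Exact Stationary Distribution and End-to-End Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a multi-hop Aloha network with Poisson arrivals and fixed routes, in which each node sets its access probabilities in proportion to the queue lengths in its interference neighborhood. We show that the continuous-time (flow-level) model of this rule is exactly solvable for every finite interference structure. The stationary distribution is a product of multinomial coefficients, its normalizing constant is the reciprocal of a determinant, and every mean end-to-end delay has a closed form. The same distribution holds exactly for an asynchronous version of the protocol, at any rate of access decisions. In a fixed network it holds for the slotted protocol up to an error inversely proportional to the mean message length.**

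**The solution yields sharp delay laws for the continuous-time models. Let the loads be a factor $e^{-\epsilon}$ inside the saturation throughput region. On any undirected conflict graph, every mean queue length is at most $2\epsilon^{-1}+\sqrt2\,\epsilon^{-3/2}$, whatever the size, degrees and routes, and the exponent $3/2$ cannot be improved. In any fixed strongly connected network with at least two transmitters, the mean total backlog is asymptotic to $1/(2\epsilon)$ as the loads approach the boundary. On uniformly loaded lattices, in the large-size limit, the mean backlog per link is $o(1/\epsilon)$, with exponents that we determine.**

## I. Introduction

A medium access protocol for a multi-hop wireless network should be distributed, should adapt to unknown traffic, and should deliver data with small delay. Aloha-type access can meet the first two requirements. The proportionally fair access probabilities are given by a local formula [7], [5]. Using queue lengths as the weights in that formula stabilizes single-hop networks inside the *saturation throughput region* [16]. Liu and Stolyar [9] (see also [10]) extended this to multi-hop routes by using queue differentials. These are fluid-scale results, and the evidence on delay in [9] comes from simulation.

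Steady-state results on delay are of two kinds. The first concerns local rules. For a different service rule, Sankararaman, Baccelli and Foss [13] found the mean queue length on translation-invariant single-hop grids. Shneer and Stolyar [15] proved moment bounds for utility-maximizing rules in single-hop networks, and for a multi-hop network with symmetric routing. CSMA algorithms cover a larger throughput region, but their delays can be very large [2]. None of these works identifies a stationary distribution of the queues.

The second kind concerns *balanced* allocations, which have product-form stationary distributions [17], [1], and have been used to build centralized schedulers with small queues [14]. They generally depend on the state of the whole network. In wired networks, balanced fairness agrees with proportional fairness only for special topologies [1]. Massoulié [12] proved an asymptotic relation between them, and noted that no simple distributed implementation of balanced fairness was known outside those topologies.

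In this paper we show that in Aloha networks the two notions coincide exactly. The access formula used in [9], with plain queue lengths as weights, is balanced for *every* interference structure. We call this rule *queue-length based random access* (QRA), following [5], [16]. Our contributions are as follows.

(i) For two continuous-time versions of QRA with arbitrary fixed routes, we find the stability region, the stationary distribution, its generating function and all mean end-to-end delays (Section V).

(ii) For these versions we prove delay bounds that do not depend on the size of the network: on average in every network, and for each link and flow when interference is symmetric. We also find the heavy-traffic behavior in strongly connected networks and on large lattices. In both cases QRA has a smaller backlog than every static allocation (Section VI).

(iii) We prove that slotted QRA with long messages has the same stationary distribution, up to an error of the order of the reciprocal message length (Section VII).

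We do not analyze the back-pressure weights of [9], and we do not claim exact formulas for slotted time with one-packet messages. The passage from balance to product form is classical [8], [17], [1], as is the inversion formula we use [4]. What we believe to be new is that QRA is balanced, together with the resulting solution and its consequences.

## II. Basic Notation and Definitions

Vector inequalities $\prec,\preceq$, and products, logarithms and exponentials of vectors, are componentwise. We write $x^q=\prod_i x_i^{q_i}$ (with $0^0=1$), $|x|=\sum_i|x_i|$, and $x\cdot y$ for the scalar product. The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. The spectral radius of a matrix $A$ is $\operatorname{sp}A$. We write $f\asymp g$ if $f/g$ stays between two positive constants.

## III. System Model

### A. Wireless Network Model

There are finite sets $\mathcal N$ of nodes and $\mathcal L$ of links, with $d=|\mathcal L|$. Link $l$ has a transmitter $t_l$ and an arbitrary set of interferers $\mathcal J_l\subseteq\mathcal N\setminus\{t_l\}$. A node transmits on at most one link at a time. A transmission on $l$ succeeds if and only if all nodes of $\mathcal J_l$ are silent. This includes the model of [9]. We discard nodes that transmit on no link, and put
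$$\mathcal S_n=\{l:\ t_l=n\ \text{ or }\ n\in\mathcal J_l\}.$$

The network is *strongly connected* if the directed graph on $\mathcal L$ with edges $i\to l$ for $l\in\mathcal S_{t_i}$ is strongly connected. It is a *conflict graph network* if each link has its own transmitter and, identifying the two, $\mathcal J_l$ is the set of neighbors of $l$ in an undirected graph. Neither property is assumed unless stated.

### B. Saturation Throughput Region and its Properties

Let $\mathcal P$ be the set of $p\in\mathbb R_+^d$ such that $P_n=\sum_{l:t_l=n}p_l\le1$ for all $n$. Under independent access with probabilities $p$, link $l$ has throughput
$$\mu_l(p)=p_l\prod_{n\in\mathcal J_l}(1-P_n).$$
The saturation throughput region is $\mathcal M=\{v\succeq0:\ v\preceq\mu(p)\text{ for some }p\in\mathcal P\}$. A vector $\lambda\succ0$ *has slack* $\epsilon>0$ if $e^\epsilon\lambda\in\mathcal M$. The vectors with positive slack form the interior $\mathcal M^\circ$.

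For weights $w\succeq0$, define
$$I_n(w)=\sum_{l:\,n\in\mathcal J_l}w_l,\qquad W_n(w)=\sum_{l\in\mathcal S_n}w_l,\qquad p_l(w)=\frac{w_l}{W_{t_l}(w)},\tag{1}$$
with $0/0=0$, and let $\phi(w)=\mu(p(w))$. Grouping factors by node gives
$$\mu(p)^w=\prod_n\Big[(1-P_n)^{I_n(w)}\prod_{l:t_l=n}p_l^{w_l}\Big].\tag{2}$$
Each bracket is maximized by $p(w)$. This is the proportional fairness property [7], [5]:
$$\phi(w)^w\ge v^w\qquad\text{for all }v\in\mathcal M.\tag{3}$$
In particular, if $\lambda$ has slack $\epsilon$, then
$$\sum_{l:w_l>0}w_l\log\frac{\phi_l(w)}{\lambda_l}\ge\epsilon|w|.\tag{4}$$

We also need the least access probabilities that support given loads (cf. [11]). Put $g_l(p)=\prod_{n\in\mathcal J_l}(1-P_n)^{-1}$. Suppose $0\prec\lambda\preceq\mu(p')$ with $p'\in\mathcal P$. The iteration $p\leftarrow\lambda g(p)$, started at $0$, increases and stays below $p'$. Its limit $\bar p(\lambda)$ therefore satisfies
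$$\mu(\bar p(\lambda))=\lambda,\qquad \bar p(\lambda)\preceq p'.\tag{5}$$

### C. Queueing Dynamics

There are finitely many flows $r$. Messages of flow $r$ arrive as a Poisson process of rate $a_r>0$ and visit the links $l(r,1),\dots,l(r,H_r)$ in order. A message at stage $j$ of flow $r$ has *class* $c=(r,j)$ and an exponential size with mean $s_c$. All arrival processes and sizes are independent. The loads are
$$\lambda_c=a_rs_c,\qquad \lambda_l=\sum_{c:\,l(c)=l}\lambda_c ,$$
and we assume $\lambda=(\lambda_l)\succ0$. Let $X_c$ be the number of class $c$ messages and $Q_l=\sum_{c:l(c)=l}X_c$. Values of $X$ and $Q$ are written $x$ and $q$.

Routes may repeat links, and flows may share a route. The model thus includes all sizes that are finite mixtures of sums of independent exponentials.

## IV. Dynamic Queue-Length based Random Access

We say that node $n$ *draws* when it selects each of its own classes $c$ with probability $X_c/W_n(Q)$, and selects silence with the remaining probability. This is formula (1) with weights $Q$, and it uses only the queues in $\mathcal S_n$. If all nodes draw independently, class $c$ on link $l$ succeeds with probability
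$$\phi_c(x)=\frac{x_c}{q_l}\,\phi_l(q).$$
We consider three versions of the algorithm.

**(F) Flow-level.** A class $c$ message completes its stage at rate $\phi_c(X)/s_c$.

**(A) Asynchronous.** Each node holds its current selection $\sigma_n$, and draws a new one at the points of its own Poisson clock of rate $\nu>0$. Class $c$ on link $l$ is served at unit speed while $\sigma_{t_l}=c$ and all of $\mathcal J_l$ is silent. Interrupted service is resumed later.

When a message leaves link $l$, it is removed from the counts and the nodes of $\mathcal J_l\cup\{t_l\}$ draw again. When a message joins link $l$, as a new arrival or from its previous stage, $t_l$ selects its class and the nodes of $\mathcal J_l$ become silent. These are exactly the nodes that must be told of the change in $Q_l$. Serving a newcomer at once is a device borrowed from symmetric queues [8].

**(S) Slotted.** Fix a small $\eta>0$. All nodes draw in every slot. A successful class $c$ transmission completes the stage with probability $\eta/s_c$, so a message consists of a geometric number of packets with mean $s_c/\eta$. At the end of the slot, flow $r$ independently receives a new message with probability $\eta a_r$. The load in packets per slot is $\lambda$ for every $\eta$.

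## V. Stationary Distribution

### A. Main Results

Define
$$\Phi(q)=\prod_{n\in\mathcal N}\frac{W_n(q)!}{I_n(q)!\,\prod_{l:t_l=n}q_l!},\qquad Z(\lambda)=\sum_{q\in\mathbb Z_+^d}\Phi(q)\lambda^q .\tag{6}$$

**Theorem 1.** *Version (F), and version (A) with any $\nu>0$, are positive recurrent if and only if $\lambda\in\mathcal M^\circ$. In that case both have the stationary queue distribution*
$$\mathbb P\{Q=q\}=\Phi(q)\lambda^q/Z(\lambda).\tag{7}$$
*Given $Q$, the classes of the messages are independent, and a message on link $l$ has class $c$ with probability $\lambda_c/\lambda_l$.*

So routes and message sizes affect the law of $Q$ only through the loads. (For insensitivity of balanced networks under general size distributions, see [18].) To evaluate $Z$, define the $d\times d$ matrices
$$B_{li}(p)=p_i\,\mathbb 1\{l\in\mathcal S_{t_i}\},\qquad M_{li}(p)=\frac{p_i}{1-P_{t_i}}\,\mathbb 1\{t_i\in\mathcal J_l\}.$$

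**Theorem 2.** *Let $\lambda\in\mathcal M^\circ$, and evaluate $B$ and $M$ at $\bar p(\lambda)$. Then $\operatorname{sp}B<1$, $\operatorname{sp}M<1$, and*
$$Z(\lambda)=\frac1{\det(I-B)}.\tag{8}$$
*Put $G=(I-M)^{-1}$ and $b_i=[(I-B)^{-1}]_{ii}-1$. In versions (F) and (A), the mean queue length $m_l$ of link $l$ and the mean end-to-end delay $T_r$ of flow $r$ are*
$$m_l=\sum_i b_iG_{il},\qquad T_r=\sum_{j=1}^{H_r}s_{r,j}\,\frac{m_{l(r,j)}}{\lambda_{l(r,j)}} .\tag{9}$$
*Each ratio $m_l/\lambda_l$ is nondecreasing in every load.*

Since $\mathbb E z^Q=Z(z\lambda)/Z(\lambda)$, formula (8) also gives the joint generating function of the queues.

### B. Proofs

The key fact is the following.

**Lemma 1.** *(a) If $q_l>0$, then $\Phi(q-e_l)=\phi_l(q)\Phi(q)$.*

*(b) If $\lambda$ has slack $\epsilon$, then $\Phi(q)\lambda^q\le e^{-\epsilon|q|}$.*

*Proof:* Lower $q_l$ by one. The factor of node $t_l$ in (6) is multiplied by $q_l/W_{t_l}(q)=p_l(q)$. The factor of a node $n\in\mathcal J_l$ is multiplied by $I_n(q)/W_n(q)$, its probability of silence. No other factor changes. This proves (a).

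By (2), $\Phi(q)\mu(p)^q$ is a product of multinomial probabilities, one for each node, so it is at most $1$. Choosing $p$ with $\mu(p)\succeq e^\epsilon\lambda$ gives (b). ∎

By (3), no multiple $t\phi(q)$ with $t>1$ lies in $\mathcal M$ when $q\ne0$. Hence $\Phi$ satisfies the recursion that defines balanced fairness [1], and balanced and proportional fairness coincide on $\mathcal M$.

Split $B=B^0+B^1$, where $B^0_{li}=p_i\mathbb 1\{t_i=t_l\}$. When all $P_n<1$, direct multiplication gives $M(I-B^0)=B^1$. Therefore
$$I-B=(I-M)(I-B^0),\qquad \det(I-B^0)=\prod_n(1-P_n).\tag{10}$$
Also, $I-M$ is the Jacobian of $\log\mu$ with respect to $\log p$.

**Lemma 2.** *The power series $\log Z$ has nonnegative coefficients. For $\lambda\succ0$, the following are equivalent:*

1. *$Z(\lambda)<\infty$;*
2. *$\lambda\in\mathcal M^\circ$;*
3. *$\lambda\in\mathcal M$ and $\operatorname{sp}B(\bar p(\lambda))<1$.*

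*Under these conditions, (8) holds and $\operatorname{sp}M(\bar p(\lambda))<1$.*

*Proof:* We use the Lagrange–Good formula [4], [3]. Let $f,g_1,\dots,g_d$ be formal power series with $g_l(0)\neq0$, and let $\hat p(\lambda)$ be the formal solution of $p=\lambda g(p)$. Then
$$\sum_q\lambda^q\,[p^q]\big(f(p)g(p)^q\big)=\frac{f(p)}{\det\big(\delta_{li}-p_i\,\partial_i\log g_l(p)\big)}\bigg|_{p=\hat p(\lambda)},$$
where $[p^q]$ extracts the coefficient of $p^q$.

Take $g$ from Section III-B and $f=\prod_n(1-P_n)^{-1}$. Then $fg^q=\prod_n(1-P_n)^{-I_n(q)-1}$, and its $p^q$ coefficient is $\Phi(q)$. The determinant is $\det(I-M)$. By (10), as formal series,
$$\log Z(\lambda)=-\log\det\big(I-B(\hat p)\big)=\sum_{k\ge1}\frac1k\operatorname{tr}B(\hat p)^k.\tag{11}$$

The series $\hat p$ is the coefficientwise increasing limit of the iteration $p\leftarrow\lambda g(p)$ from $0$. So all coefficients in (11) are nonnegative, and (11) holds numerically in $[0,\infty]$ for every $\lambda\succ0$. By monotone convergence, $\hat p(\lambda)=\bar p(\lambda)$ for $\lambda\in\mathcal M$.

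By the Perron–Frobenius theorem, the right side of (11) is finite exactly when $\hat p$ is finite and $\operatorname{sp}B(\hat p)<1$. Thus 3 implies 1, and Lemma 1(b) shows that 2 implies 1.

Now assume 1. Then (8) holds at $\hat p$. Moreover $P_n\le\operatorname{sp}B^0\le\operatorname{sp}B<1$, so $\hat p\in\mathcal P$ and $\mu(\hat p)=\lambda$. This gives 3. By (10), $(I-M)^{-1}=I+B^1(I-B)^{-1}$ is nonnegative, which implies $\operatorname{sp}M<1$. The Jacobian $I-M$ is invertible, so $\mu$ maps a neighborhood of $\hat p$ onto a neighborhood of $\lambda$. This gives 2. ∎

*Proof of Theorem 1.* Consider the measure
$$\pi(x)\propto\Phi(q)\prod_lq_l!\prod_c\frac{\lambda_c^{x_c}}{x_c!},$$
normalized when its mass is finite. By the multinomial theorem the right side has mass $Z(\lambda)$, and $\pi$ has the marginal and conditional laws in the statement. Lemma 1(a) gives
$$\pi(x+e_c)\,\phi_c(x+e_c)=\lambda_c\,\pi(x).\tag{12}$$

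Put $e_{r,0}=e_{r,H_r+1}=0$. Every transition of (F) has the form $x+e_{r,j}\to x+e_{r,j+1}$ with $0\le j\le H_r$. By (12), its flux (its rate times the mass of its starting state) is $a_r\pi(x)$. So, if $\Omega$ is the generator and $f$ has finite support,
$$\sum_x\pi(x)\,\Omega f(x)=\sum_x\pi(x)\sum_ra_r\sum_{j=0}^{H_r}\big[f(x+e_{r,j+1})-f(x+e_{r,j})\big]=0.\tag{13}$$
Hence $\pi$ is invariant.

For (A), let $\rho_n(\cdot\,|x)$ be the law of a draw by node $n$. For $\omega=(x,\sigma)$ put
$$\hat\pi(\omega)=\pi(x)\prod_n\rho_n(\sigma_n|x),$$
and take the support of $\hat\pi$ as the state space. The draws triggered by the clocks preserve $\hat\pi$.

Let $F_c\omega$ be the state obtained from $\omega$ when a class $c$ message joins its link $l$. The laws $\rho_n$ for $n\notin\mathcal J_l\cup\{t_l\}$ are unaffected by this event. Therefore, by (12),
$$\hat\pi(F_c\omega)=\lambda_c\,\pi(x)\prod_{n\notin\mathcal J_l\cup\{t_l\}}\rho_n(\sigma_n|x).$$
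A class $c$ completion can produce $\omega$, after the removal and the new draws, only from the state $F_c\omega$. Multiplying the last display by $1/s_c$ and by the probability of those draws, we find that the flux of this event is $a_r\hat\pi(\omega)$. Thus (13) holds with $\hat\pi$ in place of $\pi$ and $F_{r,j}\omega$ in place of $x+e_{r,j}$, where $F_{r,0}$ and $F_{r,H_r+1}$ are the identity. So $\hat\pi$ is invariant.

Both chains have bounded rates. Both are irreducible: any waiting message can be advanced with positive probability, in (A) after suitable draws. Such a chain is positive recurrent if and only if a given positive invariant measure has finite mass. Lemma 2 completes the proof. ∎

*Proof of Theorem 2.* Lemma 2 gives the spectral bounds and (8). By (7), $m_l=\partial\log Z/\partial\log\lambda_l$. Now
$$\frac{\partial}{\partial\log p_i}\big[-\log\det(I-B)\big]=[(I-B)^{-1}B]_{ii}=b_i ,$$
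and (5) gives $\partial\log\bar p_i/\partial\log\lambda_l=G_{il}$. The chain rule yields $m_l$. Since $\mathbb EX_c=m_l\lambda_c/\lambda_l$, Little's law yields $T_r$. Finally, $m_l/\lambda_l=\partial\log Z/\partial\lambda_l$ has nonnegative coefficients. ∎

## VI. End-to-End Delays

This section concerns versions (F) and (A).

### A. Bounds Independent of the Network Size

**Theorem 3.** *Suppose $\lambda$ has slack $\epsilon$.*

*(a) In every network, $\frac1d\sum_lm_l\le 1/(e^\epsilon-1)$.*

*(b) In every conflict graph network, each link satisfies*
$$m_l\le C(\epsilon):=2\epsilon^{-1}+\sqrt2\,\epsilon^{-3/2}.$$
*Moreover, for every flow $r$ and every $v\in\mathcal M$ with $v\succeq e^\epsilon\lambda$,*
$$T_r\le e^\epsilon C(\epsilon)\sum_{j=1}^{H_r}\frac{s_{r,j}}{v_{l(r,j)}}.$$

*(c) For a sequence $\epsilon\downarrow0$, there are conflict graphs that are trees, and loads with slack $\epsilon$, such that some link has $m_l\ge\epsilon^{-3/2}/20480$.*

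The sum in (b) is the time needed to transmit a lone message along its route at rates $v$. So the delay of every flow is within a factor depending only on $\epsilon$ of that time. The proof rests on a spectral gap of order $\sqrt\epsilon$ for $M$. A similar square-root estimate appears, for the independence polynomial, in [6].

*Proof of (a).* By (4) and Jensen's inequality, $\sum_lq_l\phi_l(q)/\lambda_l\ge e^\epsilon|q|$. By (7) and Lemma 1(a), $\mathbb E[Q_l\phi_l(Q)]=\lambda_l(m_l+1)$. Hence $|m|+d\ge e^\epsilon|m|$. ∎

*Proof of (b).* Let $A$ be the adjacency matrix, and write $n\sim l$ for adjacency. Put $p=\bar p(\lambda)$, $\theta_l=p_l/(1-p_l)$ and $\Theta=\operatorname{diag}\theta$, so that $M=A\Theta$. For any $p'=pe^y\in\mathcal P$ with $\mu(p')\succ0$,
$$\log\frac{\mu_l(p')}{\mu_l(p)}=y_l-\sum_{n\sim l}\psi(\theta_n,y_n),\qquad \psi(\theta,y):=-\log\big(1-\theta(e^y-1)\big).\tag{14}$$

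Take $p'=\bar p(e^\epsilon\lambda)$. Then $y\succeq0$ and the left side of (14) equals $\epsilon$. Since $\psi(\theta,y)\ge\theta(y+y^2/2)$, the vector $h=y^2/2$ satisfies
$$y\succeq\epsilon\mathbf 1+M(y+h).$$
Applying the nonnegative matrix $G$ gives two inequalities:
$$\epsilon\, G\mathbf 1\preceq y,\qquad G(\epsilon\mathbf 1+h)\preceq y+h.\tag{15}$$

Put $\kappa=1+(2\epsilon)^{-1/2}$. Because $\epsilon+y_l^2/2\ge\sqrt{2\epsilon}\,y_l$, we have $y+h\preceq\kappa(\epsilon\mathbf 1+h)$. So (15) implies $\operatorname{sp}G\le\kappa$. The matrix
$$\tilde G=\Theta^{1/2}G\Theta^{-1/2}=(I-\Theta^{1/2}A\Theta^{1/2})^{-1}$$
is symmetric, and hence has Euclidean operator norm at most $\kappa$. In particular $G_{nn}\le\kappa$.

Next, $G=I+M+MGM$ and $M_{nn}=0$. With $u=\Theta^{1/2}Ae_n$, this gives
$$\frac{G_{nn}-1}{\theta_n}=u\cdot\tilde Gu\le\kappa\sum_{k\sim n}\theta_k=\kappa(M\mathbf 1)_n .$$
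By (10), $b_n=(1+\theta_n)G_{nn}-1$. Therefore $b_n/\theta_n\le\kappa\big(1+(M\mathbf 1)_n\big)$.

Symmetry of $\tilde G$ means $\theta_nG_{nl}=\theta_lG_{ln}$. Using (9), the identity $GM=G-I$, and (15),
$$m_l=\theta_l\sum_nG_{ln}\frac{b_n}{\theta_n}\le2\kappa\,\theta_l(G\mathbf 1)_l\le\frac{2\kappa}{\epsilon}\,\theta_ly_l .$$
Finally, $\theta_ly_l\le\theta_l(e^{y_l}-1)=(p_l'-p_l)/(1-p_l)\le1$. So $m_l\le2\kappa/\epsilon=C(\epsilon)$.

For the delay bound, apply this to the loads $e^{-\epsilon}v\succeq\lambda$, and use (9) with the monotonicity in Theorem 2. ∎

*Proof of (c).* For an integer $k\ge1$, put $\delta=1/(10k)$ and $\epsilon=\delta^2/16$. The root $o$ has $\delta^{-2}$ children. Each of these has $k$ children, and each of those has one child. Assign $\theta$ and $y$ by level:

| Level | $\theta$ | $y$ | Upper bound on $\psi(\theta,y)$ |
|---|---|---|---|
| 0 | $1/2$ | $1/10$ | $0.06$ |
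| 1 | $\delta^2/2$ | $1/10$ | $0.06\,\delta^2$ |
| 2, 3 | $1-\delta$ | $\delta/4$ | $\delta/4-\delta^2/8$ |

The last column uses $\psi(\theta,y)\le\theta y(1+2y)$, which is valid for $\theta\le1$ and $0\le y\le1/10$. Set $p=\theta/(1+\theta)$ and $\lambda=\mu(p)$. At levels $0,1,2,3$, the right side of (14) is at least
$$0.04,\qquad 0.015,\qquad 0.065\,\delta^2,\qquad \delta^2/8,$$
respectively. Each is at least $\epsilon$, so $\lambda$ has slack $\epsilon$.

We check that $p=\bar p(\lambda)$. Since $\psi(\theta,y)\ge\theta y$, we have $M(p)y\prec y$, and so $\operatorname{sp}M(p)<1$. By (5), $z=\log p-\log\bar p\succeq0$. Convexity of $\log g_l$ in $\log p$ gives $z=\log g(p)-\log g(\bar p)\preceq M(p)z$. Hence $z=0$.

Let $n$ be at level 2. Counting only walks between $n$ and its child,
$$G_{nn}\ge\frac1{1-(1-\delta)^2}\ge\frac1{2\delta},\qquad b_n\ge G_{nn}-1\ge\frac1{4\delta}.$$
Also $G_{no}\ge G_{nn}(M^2)_{no}=G_{nn}\delta^2/4\ge\delta/8$. There are $\delta^{-3}/10$ such vertices, so (9) gives $m_o\ge\delta^{-3}/320=\epsilon^{-3/2}/20480$. ∎

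### B. Heavy Traffic

As a benchmark, a *static allocation* fixes $v\in\mathcal M$ with $v\succ\lambda$ and serves link $l$ at constant rate $v_l$ by processor sharing. Its mean total backlog is $\sum_l\lambda_l/(v_l-\lambda_l)$ [8]. The vector $v$ may be chosen with full knowledge of $\lambda$. This models nodes that contend regardless of their queues. It differs from the scheme simulated in [9], where empty links stay silent.

**Theorem 4.** *Fix a strongly connected network with at least two transmitters, and a vector $\lambda^*\succ0$ in $\mathcal M\setminus\mathcal M^\circ$. There is $w\succ0$ with $|w|=1$ and $\phi(w)=\lambda^*$ such that, for $\lambda=e^{-\epsilon}\lambda^*$ and $\epsilon\downarrow0$,*
$$\epsilon Q\Rightarrow\tfrac12\xi^2w,\qquad \epsilon\,\mathbb E|Q|\to\tfrac12,$$
*where $\xi$ is standard normal. Every static allocation has mean total backlog at least $\epsilon^{-1}\big(\sum_l\sqrt{w_l}\big)^2-d/2$.*

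The constant $1/2$ does not depend on the topology, the routes or the number of links. Asymptotically, QRA beats the best static allocation by a factor greater than $2$, and by at least $2d$ when $w$ is uniform.

*Proof:* Put $p^*=\bar p(\lambda^*)$. By the assumptions, every node lies in some $\mathcal J_l$, so all $P_n^*<1$. Fix $h\succ0$ and put $p^\epsilon=\bar p(\lambda^*e^{-\epsilon h})$. Since $\bar p$ is a power series with nonnegative coefficients, $p^\epsilon\uparrow p^*$. Lemma 2 and continuity give $\operatorname{sp}B(p^*)=1$.

All matrices are now evaluated at $p^*$. The matrix $B$ is irreducible. Let $w\succ0$ and $\zeta\succ0$ be its left and right Perron vectors, with $|w|=1$. The equation $w^\top B=w^\top$ says that $p^*=p(w)$, so $\phi(w)=\lambda^*$. By (10), $I-M$ has rank $d-1$, left null vector $w$, and right null vector $\chi=(I-B^0)\zeta=B^1\zeta$. Note that $\chi\succeq0$ and $\chi\ne0$.

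Let $z=\log p^*-\log p^\epsilon\succeq0$. Taylor's formula for $\log\mu$ gives
$$\epsilon h=(I-M)z+\tfrac12\Gamma(z)+O(|z|^3),\tag{16}$$
where $\Gamma_l$ is the Hessian form of $\log g_l$ in the variables $\log p$. The form $w\cdot\Gamma$ is the Hessian of $-\sum_nI_n(w)\log(1-P_n)$. It is positive definite, because every $I_n(w)>0$.

Multiplying (16) by $w$ shows that $\epsilon\,w\cdot h\sim\frac12w\cdot\Gamma(z)$. Hence $|z|\asymp\sqrt\epsilon$, and (16) gives $(I-M)z=O(\epsilon)$. It follows that
$$z=\alpha\chi+O(\epsilon),\qquad \alpha\sim\Big(\frac{2\epsilon\,w\cdot h}{w\cdot\Gamma(\chi)}\Big)^{1/2}.$$

The adjugate of $I-B$ is $c\,\zeta w^\top$ for some $c>0$. So $\det(I-B)$ vanishes at $p^*$, and its derivative in $\log p_i$ is $-c\,\zeta_iw_i<0$. By (8),
$$1/Z(\lambda^*e^{-\epsilon h})\sim c'\sqrt{\epsilon\,w\cdot h},$$
where $c'>0$ does not depend on $h$. Therefore, for every $u\succ-\mathbf 1$,
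$$\mathbb E\,e^{-\epsilon u\cdot Q}=\frac{Z(\lambda^*e^{-\epsilon(\mathbf 1+u)})}{Z(\lambda^*e^{-\epsilon\mathbf 1})}\longrightarrow(1+w\cdot u)^{-1/2}.$$
This is the Laplace transform of $\xi^2w/2$. Convergence in a neighborhood of $0$ gives convergence in distribution and of all moments.

For a static allocation put $\delta_l=\log(v_l/\lambda_l)>0$. By (3), $w\cdot\delta\le\epsilon$. The backlog is $\sum_l(e^{\delta_l}-1)^{-1}\ge\sum_l(1/\delta_l-1/2)$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### C. Large Lattices

Take as conflict graph the nearest-neighbor torus $(\mathbb Z/L\mathbb Z)^D$ with $L\ge3$. Its degree is $\Delta=2D$. Allow any routes that give every link the same load
$$\lambda=e^{-\epsilon}\,\Delta^\Delta/(\Delta+1)^{\Delta+1}.$$
Let $p$ be the root of $p(1-p)^\Delta=\lambda$ in $(0,1/(\Delta+1))$.

**Theorem 5.** *As $L\to\infty$, the mean queue length of each link converges to*
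$$m=\frac{1-p}{1-(\Delta+1)p}\left(\int_{[-\pi,\pi]^D}\frac{(2\pi)^{-D}\,dk}{1-p-2p\sum_i\cos k_i}-1\right).\tag{17}$$
*For fixed $D$, as $\epsilon\downarrow0$,*
$$m\asymp\begin{cases}\epsilon^{-3/4},&D=1,\\ \epsilon^{-1/2}\log(1/\epsilon),&D=2,\\ \epsilon^{-1/2},&D\ge3.\end{cases}$$
*For every $L$, every static allocation has mean backlog per link at least $1/(e^\epsilon-1)$.*

*Proof:* The iteration defining $\bar p$ keeps all coordinates equal, so $\bar p=p\mathbf 1$. Hence $B=p(I+A)$, and each column of $G$ sums to $(1-p)/(1-(\Delta+1)p)$. By translation invariance, $b_i+1$ is the average of $1/(1-p-p\alpha)$ over the eigenvalues $\alpha$ of $A$. This is a Riemann sum for the integral, so (9) gives (17).

The maximum of $p(1-p)^\Delta$ at $1/(\Delta+1)$ is nondegenerate, so $\gamma:=1-(\Delta+1)p\asymp\sqrt\epsilon$. The denominator of the integrand is of order $\gamma+\sum_ik_i^2$. The integral is therefore of order $\gamma^{-1/2}$, $\log(1/\gamma)$ and $1$ in the three cases. The term in parentheses is at least $p$, because $b_i\ge B_{ii}$. This gives the stated orders.

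For a static allocation, (3) with $w=\mathbf 1$ shows that the average of $\delta_l=\log(v_l/\lambda)$ is at most $\epsilon$. The function $1/(e^\delta-1)$ is convex and decreasing, so Jensen's inequality applies. ∎

## VII. Stochastic Stability and Stationary Distribution in Slotted Time

In version (S), several messages can move in one slot, and the argument of Section V no longer applies exactly. We show that the resulting error is small when messages are long.

**Theorem 6.** *Fix a network and flows with $\lambda\in\mathcal M^\circ$, and let $\pi$ be the stationary law of $X$ in (F). For all small enough $\eta$, version (S) is positive recurrent. For every $k\ge0$, its stationary law $\pi_\eta$ satisfies*
$$\sum_x(1+|x|)^k\,|\pi_\eta(x)-\pi(x)|\le C_k\,\eta .$$
*In particular, the mean delay of flow $r$ is $T_r/\eta+O(1)$ slots, with $T_r$ given by (9). The constants and the range of $\eta$ may depend on the network and the flows.*

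We treat (S) as a perturbation of (F) on the space $L^\beta(\pi)$, where $\beta=\max\{N,2\}$ and $N$ is the number of classes. Let $\Pi f$ be the constant function $\sum_x\pi(x)f(x)$, and let $\epsilon$ be a slack of $\lambda$. The generator $\Omega$ is bounded on $L^\beta(\pi)$ and $L^2(\pi)$, since its rates are bounded and $\pi$ is invariant. Below, $C$ denotes constants that do not depend on $\eta$.

**Lemma 3.** *There is a bounded operator $R$ on $L^\beta(\pi)$ with $R\mathbf 1=0$ and $R\Omega=\Pi-I$.*

*Proof:* Let $x\ne0$. By (4), some link has $\phi_l(q)\ge e^\epsilon\lambda_l$, and so some class has $\phi_c(x)\ge e^\epsilon\lambda_c$. Choose one such class and call $x-e_c$ the parent of $x$. By (12), the $k$-th ancestor $x^{(k)}$ satisfies $\pi(x)\le e^{-\epsilon k}\pi(x^{(k)})$.

Put $Vf(x)=\sum_c(f(x+e_c)-f(x))^2$. The Cauchy–Schwarz inequality along the path from $x$ to $0$ gives
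$$(f(x)-f(0))^2\le C\sum_{k=1}^{|x|}e^{\epsilon k/2}\,Vf(x^{(k)}).$$
A state is the $k$-th ancestor of at most $(k+1)^N$ states, and $\sum_k(k+1)^Ne^{-\epsilon k/2}<\infty$. Hence $\operatorname{Var}_\pi f\le C\sum_x\pi(x)Vf(x)$.

The fluxes found in the proof of Theorem 1 give
$$-\langle f,\Omega f\rangle_\pi=\frac12\sum_x\pi(x)\sum_ra_r\sum_{j=0}^{H_r}\big(f(x+e_{r,j+1})-f(x+e_{r,j})\big)^2 .$$
Telescoping along each route shows that this is at least $C^{-1}\sum_x\pi(x)Vf(x)$.

It follows that the norm of $e^{t\Omega}-\Pi$ on $L^2(\pi)$ decays exponentially in $t$. Its norm on $L^\infty$ is at most $2$. By Riesz–Thorin interpolation, its norm on $L^\beta(\pi)$ also decays exponentially. Take $R=\int_0^\infty(e^{t\Omega}-\Pi)\,dt$. ∎

**Lemma 4.** *The transition operator of (S) is $I+\eta\Omega+\eta^2E_\eta$, where $E_\eta\mathbf 1=0$ and $E_\eta$ is bounded on $L^\beta(\pi)$, uniformly in small $\eta$.*

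*Proof:* Let $U_c$ shift the argument of a function by a completion of class $c$, and let $U_r$ shift it by an arrival of flow $r$. For a set $\mathcal C$ of classes, let $\phi_{\mathcal C}(x)$ be the probability that all of them transmit successfully in a slot. It vanishes unless $x\succeq e_{\mathcal C}:=\sum_{c\in\mathcal C}e_c$.

Expanding in the indicators of completions and arrivals, the transition operator maps $f$ to
$$\sum_{\mathcal C,\mathcal F}\eta^{|\mathcal C|+|\mathcal F|}\,\phi_{\mathcal C}(x)\Big[\prod_{c\in\mathcal C}\frac{U_c-I}{s_c}\prod_{r\in\mathcal F}a_r(U_r-I)\,f\Big](x),$$
where $\mathcal F$ ranges over sets of flows. The terms of order $0$ and $1$ are $I+\eta\Omega$, and the other terms annihilate constants.

The operator $E_\eta$ is thus a finite combination, with bounded coefficients, of operators
$$f\mapsto\phi_{\mathcal C}(x)\,f(x-e_{\mathcal C}+u)$$
with fixed integer vectors $u\succeq0$. It suffices to show that, for $x\succeq e_{\mathcal C}$,
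$$\pi(x)\,\phi_{\mathcal C}(x)^\beta\le C\,\pi(x-e_{\mathcal C}+u).\tag{18}$$

By (12) and $\phi_c\le1$, we have $\pi(y+e_c)\ge\lambda_c\pi(y)$ for all $y$. So we may take $u=0$.

Remove the messages of $\mathcal C$ one at a time, and let $x'$ be the state just before class $c$ is removed. Then $x'_c=x_c$, and no $W_n$ has increased. For $n\in\mathcal J_{l(c)}$, the number $I_n$ has dropped by at most $N-1$ and is still at least $1$. It has therefore dropped by a factor of at most $N$. Consequently
$$\phi_c(x')\ge N^{-|\mathcal N|}\phi_c(x)\ge N^{-|\mathcal N|}\phi_{\mathcal C}(x).$$
Applying (12) at each step gives $\pi(x-e_{\mathcal C})\ge C^{-1}\phi_{\mathcal C}(x)^{|\mathcal C|}\pi(x)$. Since $|\mathcal C|\le\beta$, this proves (18). ∎

*Proof of Theorem 6.* For small $\eta$, define a bounded linear functional on $L^\beta(\pi)$ by
$$\pi_\eta=\pi\,(I-\eta E_\eta R)^{-1}.$$
It differs from $\pi$ by $O(\eta)$ in norm, and $\pi_\eta(\mathbf 1)=1$ because $R\mathbf 1=0$. Since $E_\eta\Pi=0$, Lemma 3 gives $(I-\eta E_\eta R)\Omega=\Omega+\eta E_\eta$. Hence $\pi_\eta(\Omega+\eta E_\eta)=\pi\Omega=0$.

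By duality and Lemma 4, $\pi_\eta$ is a summable signed measure of mass $1$ that is invariant for (S). Its positive and negative parts are then invariant too. The chain is irreducible for small $\eta$, so the negative part vanishes. Thus (S) is positive recurrent with stationary law $\pi_\eta$.

By Lemma 1(b), the function $(1+|x|)^k\operatorname{sign}(\pi_\eta(x)-\pi(x))$ is bounded in $L^\beta(\pi)$, uniformly in $\eta$. Applying $\pi_\eta-\pi$ to it gives the stated bound. The delay formula follows from the case $k=1$ and Little's law. ∎

## VIII. Numerical Example

Consider a long ring of links, each in conflict with its two neighbors. All links have the same load $\lambda=p(1-p)^2$, and the relative load is $\rho=27\lambda/4$. Formula (17) becomes
$$m=\frac{1-p}{1-3p}\left(\frac1{\sqrt{(1-3p)(1+p)}}-1\right).$$
A flow with $H$ hops and unit mean message size has mean delay $Hm/\lambda$, however the rest of the load is routed. The table compares $m$ with the backlog per link, $\rho/(1-\rho)$, of the best static allocation.

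| $p$ | $\rho$ | QRA, versions (F) and (A) | Best static |
|---|---|---|---|
| 0.10 | 0.547 | 0.18 | 1.21 |
| 0.20 | 0.864 | 0.89 | 6.35 |
| 0.25 | 0.949 | 2.37 | 18.7 |
| 0.30 | 0.992 | 12.4 | 128 |

At these loads QRA reduces the delay by a factor of about 7 to 10, without knowing the arrival rates. By Theorem 5, the factor grows like $(1-\rho)^{-1/4}$ as $\rho\to1$.
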